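\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,esint}
\usepackage{hyperref}
\calclayout

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title[Sparse recovery in photoacoustic tomography]{A short proof of the recovery guarantees for compressed sensing photoacoustic tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
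\subjclass{35R30, 94A20}

\begin{document}

\begin{abstract}
Felisi proved that, in photoacoustic tomography, an initial pressure that is sparse in a wavelet basis can be stably recovered from the averages of the wave over a few randomly chosen detectors. We give a short, self-contained proof of this theorem that quotes no result from compressed sensing. Its probabilistic part compares the true and the empirical distribution functions of the measurements at a single level, and then integrates over the level. Its analytic part uses the translation invariance of the wave equation and Kirchhoff's formula. The argument also gives recovery uniformly in the signal, saves a logarithmic factor, and removes two of the original hypotheses.
\end{abstract}

\maketitle

\section{Introduction}

In photoacoustic tomography (PAT), a short light pulse heats a tissue sample and sets off an ultrasound wave, which is recorded outside the sample. The initial pressure of the wave shows where the light was absorbed, and is the image one wants. Scanning a whole surface at high resolution is slow. One would therefore like to use few detectors, and to make up for the missing data by the sparsity of the image.

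\subsection{Mathematical model and stability}
With constant sound speed, the pressure $u$ solves
\begin{equation}\label{eq:wave}
u_{tt}-\Delta u=0\ \text{ in }\bR^3\times[0,\infty),\qquad u(\cdot,0)=u_0,\qquad u_t(\cdot,0)=0 .
\end{equation}
The complete data are the values of $u$ on $\Sigma\times(0,T)$, where the surface $\Sigma$ encloses the support of $u_0$. As in \cite{Fe}, the standing hypothesis is that the problem with complete data is well posed: the $L^2$ norm of these data is comparable to that of $u_0$. The question is how much stability remains when $\Sigma$ is cut into small detectors and only the averages of $u$ over $m$ random detectors are observed.

\subsection{Main contribution}
Felisi answered this question in \cite[Theorem 2.4]{Fe}. Our purpose is to give a simpler proof of his theorem. Here is an informal version of what we prove; the full statement, with sparsity and truncation errors, is Theorem~\ref{thm:main}.

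\begin{theorem*}
Let the detectors have diameter at most a small multiple of $2^{-j_0}$, and let $m\gtrsim j_0\,s\log^2 s$. With high probability, $\ell^1$-minimization recovers every combination of $s$ wavelets of scale at most $j_0$, with an $L^2$ error bounded by a constant times the noise level.
\end{theorem*}

This is slightly stronger than the original result, which has $\log^3 s$ in place of $\log^2 s$ and concerns one signal at a time. The original also assumes an $H^1$ bound for the forward map and bounded eccentricity of the detectors. We need neither.

\subsection{Comparison with the literature}
Compressed sensing has been applied to PAT at least since \cite{PL}; see \cite{ACS} and the references in \cite{Fe}. The only earlier proof of the theorem that we know is the one in \cite{Fe}. It verifies a balancing property, by interpolation of Sobolev spaces on $\Sigma$ and the Littlewood--Paley theory of wavelets, and a coherence bound. It then invokes the abstract recovery theorem of Alberti, Felisi, Santacesaria and Trapasso \cite{AFST1,AFST2}. That theorem carries all the probabilistic work, through a generalized restricted isometry property \cite[Theorem 5.7 and Appendix A]{AFST1}. We keep the division into sampling, balancing and coherence, and prove all three parts directly.

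For scalar measurements, bounds like our sampling inequality (Proposition~\ref{prop:sampling}) are known. Restricted isometry estimates were obtained by chaining in \cite{RV,Bo,HR,BDJR}, and \cite[Theorem 2.5]{ABG} gives a null space property with the same order of samples as ours. Related bounds appear in learning theory \cite{SST}. For unitary matrices with entries of equal modulus, Burstein, Iosevich and Krause \cite{BIK} recently saved a further logarithm by entropic descent. We do not claim that improvement for our measurements, which take values in $L^2(0,T)$.

Our proof of the sampling inequality combines two earlier ideas. Bourgain \cite{Bo} and Haviv and Regev \cite{HR}, whose work is closest to ours, apply Maurey's empirical method \cite{Pis} with an accuracy adapted to the size of the measurement. Schapire, Freund, Bartlett and Lee \cite{SFBL}, in their margin bound for boosting, compare a true and an empirical probability by placing a random approximation between two thresholds. The simplification comes from integrating a bound of the second kind over the threshold. This loses a constant factor, so it gives no near-isometry, but recovery does not need one. In exchange, approximations at different levels never have to be related to each other.

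\subsection{Main elements in the analysis}
The proof consists of three estimates.
\begin{itemize}
\item \emph{Sampling} (Proposition~\ref{prop:sampling}). The sampled detectors control the energy on all detectors, up to a small multiple of the squared $\ell^1$ norm of the signal.
\item \emph{Balancing} (Proposition~\ref{prop:balancing}). Averaging over small detectors preserves stability. As is usual in irregular sampling \cite{AG}, we bound the error by a local oscillation. We take the oscillation over balls of $\bR^3$ and use translation invariance, so that the shapes of $\Sigma$ and of the detectors play no role.
\item \emph{Coherence} (Proposition~\ref{prop:coherence}). A wavelet sends a bounded amount of energy to each point of $\Sigma$. As in \cite{Fe}, this comes from Kirchhoff's formula. We use an elementary $L^\infty_xL^2_t$ estimate, of the kind studied in \cite{BG}, and keep track of the solid angle of the support.
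\end{itemize}
The standard cone argument for $\ell^1$-minimization \cite{CRT}, which we include, finishes the proof. Besides Kirchhoff's formula, we quote only the Sobolev and Poincar\'e inequalities on a ball and Hoeffding's inequality in a Hilbert space.

\subsection{Structure of the paper}
Sec.~\ref{sec:setting} fixes the notation and states the main result, followed by its variant for other sensing patterns. Sec.~\ref{sec:proofs} contains the proofs.

\section{Setting and main result}\label{sec:setting}

\subsection{Wavelet dictionary and sparsity}
Let $(\phi_{j,n})$ be an orthonormal basis of $L^2(\bR^3)$ made of compactly supported tensor wavelets of class $C^2$. The index $j\geq0$ is the scale, and $j=0$ labels the scaling functions. Write $B_h$ for the ball of radius $h$ about the origin, and set
\[
\Gamma\coloneqq\{(j,n):\supp\phi_{j,n}\cap B_1\neq\emptyset\},\qquad
K\coloneqq\overline{\bigcup_{(j,n)\in\Gamma}\supp\phi_{j,n}} .
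\]
The set $K$ is compact. Let $\cM_{\leq j_0}$ be the span of the $\phi_{j,n}$ with $(j,n)\in\Gamma$ and $j\leq j_0$, and let $P_{\leq j_0}$ be the orthogonal projection onto it. We put $\Phi v\coloneqq(\langle v,\phi_{j,n}\rangle)_{(j,n)\in\Gamma}$ and
\[
\sigma_s(v)_1\coloneqq\inf\{\|\Phi v-x\|_1: x\text{ has at most $s$ nonzero entries}\}.
\]

The basis consists of dyadic dilates of the integer translates of eight functions in $C_c^2(\bR^3)$. Hence the supports at any one scale have bounded overlap, and
\begin{equation}\label{eq:wavelets}
\begin{gathered}
\diam(\supp\phi_{j,n})\lesssim2^{-j},\qquad \dim\cM_{\leq j_0}\lesssim2^{3j_0},\\
\|\partial^\alpha\phi_{j,n}\|_{L^2}\lesssim2^{|\alpha|j}\quad\text{for }|\alpha|\leq2 .
\end{gathered}
\end{equation}

\subsection{PDE model}
The solution of \eqref{eq:wave} with initial datum $v\in C^2_c(\bR^3)$ is given by Kirchhoff's formula \cite[Section 2.4]{Ev}:
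\begin{equation}\label{eq:kirchhoff}
u(y,t)=\partial_t\Big(\frac{t}{4\pi}\int_{\bS^2}v(y+t\omega)\dd\omega\Big).
\end{equation}
Let $\Omega$ be a smooth bounded domain, $\Sigma\coloneqq\partial\Omega$ and $T>0$. We denote by $Uv$ the restriction of $u$ to $\Sigma_T\coloneqq\Sigma\times(0,T)$.

\begin{assumption}\label{ass:stability}
For some open set $\Omega_1$ with $K\subset\Omega_1\Subset\Omega$ and some $c,C>0$,
\[
c\|v\|_{L^2}\leq\|Uv\|_{L^2(\Sigma_T)}\leq C\|v\|_{L^2},\qquad v\in C_c^2(\Omega_1).
\]
\end{assumption}

This is the first of the two lines of \cite[Assumption 2.1]{Fe}. By density, $U$ extends to $L^2(\Omega_1)$ with the same bounds. We set
\[
\rho\coloneqq\operatorname{dist}(K,\bR^3\setminus\Omega_1)>0 .
\]
A constant is \emph{admissible} if it depends only on the wavelet basis and on $\Omega_1,\Omega,c,C$. The constants implied by $\lesssim$ are admissible, and logarithms are natural.

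\subsection{Detectors and measurements}
The detectors are measurable sets $E_1,\dots,E_N\subset\Sigma$ of positive area $|E_i|$, which cover $\Sigma$ and overlap only in null sets. For $f\in L^2(\Sigma_T)$, let $M_if(t)$ be the mean of $f(\cdot,t)$ over $E_i$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:average}
\|M_if\|_{L^2(0,T)}^2\leq\frac1{|E_i|}\int_{E_i}\|f(y,\cdot)\|_{L^2(0,T)}^2\dd\sigma(y).
\end{equation}
The indices $i_1,\dots,i_m$ are drawn independently from the distribution $\nu_i\coloneqq|E_i|/|\Sigma|$. The data for a signal $u_0$ are
\[
y_k\coloneqq M_{i_k}Uu_0+\varepsilon_k\in L^2(0,T),\qquad k=1,\dots,m,
\]
where $\varepsilon_k$ is noise. We abbreviate $\kappa\coloneqq\max\{1,(\min_i|E_i|)^{-1/2}\}$.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:stability}, there are admissible constants $\mu,C_0,C_2,C_3>0$ with the following property. Let $j_0\geq1$ be an integer,\footnote{The convention $j_0\geq1$ is implicit in \cite{Fe}, which uses $\log\dim\cM_{\leq j_0}\asymp j_0$. Our proof also covers $j_0=0$ if the factor $j_0$ in \eqref{eq:m} is read as $1$.} $s\geq3$ and $\gamma\in(0,1)$. Suppose that $\diam E_i\leq\mu2^{-j_0}$ for all $i$, and that
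\begin{equation}\label{eq:m}
m\geq C_0\,s\max\{j_0\log^2s,\ \log(1/\gamma)\}.
\end{equation}
Then, with probability exceeding $1-\gamma$, the following holds simultaneously for all $r,\beta\geq0$, all $u_0\in L^2(B_1)$ with $\|u_0-P_{\leq j_0}u_0\|_{L^2}\leq r$, and all noise with $\max_k\|\varepsilon_k\|_{L^2(0,T)}\leq\beta$. With $\eta\coloneqq\beta+C_3\kappa r$, every solution $\widehat u$ of
\begin{equation}\label{eq:min}
\min_{v\in\cM_{\leq j_0}}\|\Phi v\|_1\quad\text{subject to}\quad
\frac1m\sum_{k=1}^m\|M_{i_k}Uv-y_k\|_{L^2(0,T)}^2\leq\eta^2
\end{equation}
satisfies
\begin{equation}\label{eq:recovery}
\|u_0-\widehat u\|_{L^2}\leq\frac{\sigma_s(P_{\leq j_0}u_0)_1}{\sqrt s}+C_2(\beta+\kappa r).
\end{equation}
\end{theorem}

\begin{remark}
Since $\log s>1$, condition \eqref{eq:m} follows from the same condition with $\log^3s$. Thus Theorem~\ref{thm:main} contains \cite[Theorem 2.4]{Fe}, with $C_1=1$ in the notation used there. It also gives the uniform version that is suggested, but not proved, in \cite[Section 2.4]{Fe}.
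\end{remark}

\subsection{More general sensing patterns}
The same proof covers measurements that combine several detectors, and so also yields \cite[Theorem 2.9]{Fe}. For a unitary matrix $Q\in\bC^{N\times N}$, put $M_i^Q\coloneqq\sum_lQ_{il}M_l$.

\begin{theorem}\label{thm:patterns}
Suppose that $|E_i|\leq C_u|E_l|$ for all $i,l$. Let $B_Q\geq1$ be an upper bound for $\|M_i^QU\phi_{j,n}\|_{L^2(0,T)}$ over all $i$ and all $(j,n)\in\Gamma$ with $j\leq j_0$. Then Theorem~\ref{thm:main} holds for uniformly distributed indices, with $M_i^Q$ in place of $M_i$, with $\sqrt N$ in place of $\kappa$, and with $B_Q^2s$ in place of $s$ in \eqref{eq:m}. The constants may now also depend on $C_u$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{The sampling inequality}
We use Hoeffding's inequality in the following form \cite[Theorem 3.5]{Pin}. If $\xi_1,\dots,\xi_L$ are independent centered random vectors in a separable Hilbert space and $\|\xi_l\|\leq b$, then
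\begin{equation}\label{eq:hoeffding}
\bP\bigg(\Big\|\frac1L\sum_{l=1}^L\xi_l\Big\|^2>\lambda\bigg)\leq2\exp\Big(-\frac{L\lambda}{2b^2}\Big),\qquad\lambda>0 .
\end{equation}

\begin{proposition}\label{prop:sampling}
Let $A_1,\dots,A_N$ be linear maps from $\bC^d$ to a separable Hilbert space, with $\|A_ie_l\|\leq B$ for all $i$ and all standard basis vectors $e_l$. Let $i_1,\dots,i_m$ be independent samples from a distribution $\nu$ on $\{1,\dots,N\}$. Let $\delta\in(0,1/2]$, $\gamma\in(0,1)$ and
\begin{equation}\label{eq:m-delta}
m\delta\geq9\log^2(2/\delta)\log(4d)+\log(1/\gamma).
\end{equation}
Then, with probability exceeding $1-\gamma$, every $x\in\bC^d$ satisfies
\begin{equation}\label{eq:sampling}
\sum_{i=1}^N\nu_i\|A_ix\|^2\leq\frac{18}m\sum_{k=1}^m\|A_{i_k}x\|^2+108\,\delta B^2\|x\|_1^2 .
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $B=1$. Let $\widehat\nu(S)\coloneqq\frac1m\#\{k:i_k\in S\}$ be the empirical distribution, and set
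\[
S(x,\lambda)\coloneqq\{i:\|A_ix\|^2>\lambda\},\qquad
\cZ\coloneqq\{\pm e_l,\ \pm\sqrt{-1}\,e_l:1\leq l\leq d\}.
\]
For $\lambda\in[\delta,1]$, let $W_\lambda$ be the set of averages of
\[
L_\lambda\coloneqq\lceil8\lambda^{-1}\log(2/\delta)\rceil\leq9\lambda^{-1}\log(2/\delta)
\]
elements of $\cZ$, with repetitions allowed. Thus $|W_\lambda|\leq(4d)^{L_\lambda}$. Define
\[
D_\lambda\coloneqq\max_{w\in W_\lambda}\,(\nu-2\widehat\nu)\big(S(w,4\lambda)\big).
\]
For each sample, this is a step function of $\lambda$.

\emph{Step 1: the good event.} For a fixed set $S$, independence gives
\[
\bE e^{-m\widehat\nu(S)}=\big(1-(1-e^{-1})\nu(S)\big)^m\leq e^{-m\nu(S)/2}.
\]
Bounding a maximum by a sum, we get $\bE e^{mD_\lambda/2}\leq|W_\lambda|$. Put $X_\lambda\coloneqq mD_\lambda/2-\log|W_\lambda|$ for $\lambda\geq\delta$, and $X_\lambda\coloneqq0$ for $\lambda<\delta$. By Jensen's inequality,
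\[
\bE\exp\Big(\int_0^1X_\lambda\dd\lambda\Big)\leq\int_0^1\bE e^{X_\lambda}\dd\lambda\leq1 .
\]
By Markov's inequality, $\int_0^1X_\lambda\dd\lambda\leq\log(1/\gamma)$ with probability exceeding $1-\gamma$. On this event, \eqref{eq:m-delta} gives
\begin{equation}\label{eq:good}
\int_\delta^1D_\lambda\dd\lambda\leq\frac2m\Big(\log(4d)\int_\delta^1L_\lambda\dd\lambda+\log(1/\gamma)\Big)\leq2\delta .
\end{equation}
From now on we fix a sample for which \eqref{eq:good} holds.

\emph{Step 2: comparison at one level.} By homogeneity, it suffices to prove \eqref{eq:sampling} when $\|x\|_1^2=1/2$. Then $\sum_l(|\operatorname{Re}x_l|+|\operatorname{Im}x_l|)\leq1$, so $x$ lies in the convex hull of $\cZ$. In other words, $x=\bE Z$ for a random element $Z$ of $\cZ$.

Fix $\lambda\in[\delta,1]$, and let $w\in W_\lambda$ be the average of $L_\lambda$ independent copies of $Z$. For each $i$, inequality \eqref{eq:hoeffding} with $b=2$ shows that $\|A_iw-A_ix\|\leq\sqrt\lambda$ with probability at least $1-\delta$. By the triangle inequality,
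\[
\mathbf 1_{S(x,9\lambda)}(i)-\delta\ \leq\ \bP_w\big(i\in S(w,4\lambda)\big)\ \leq\ \mathbf 1_{S(x,\lambda)}(i)+\delta .
\]
Sum the left inequality against $\nu$ and the right one against $2\widehat\nu$. Since $\bE_w(\nu-2\widehat\nu)(S(w,4\lambda))\leq D_\lambda$, we obtain
\begin{equation}\label{eq:level}
\nu\big(S(x,9\lambda)\big)\leq2\widehat\nu\big(S(x,\lambda)\big)+D_\lambda+3\delta .
\end{equation}

\emph{Step 3: integration.} We integrate \eqref{eq:level} over $[\delta,1]$, and bound its left side by $1$ on $[0,\delta]$. Since $\|A_ix\|\leq1$, the layer-cake formula and \eqref{eq:good} give
\[
\frac19\sum_{i=1}^N\nu_i\|A_ix\|^2=\int_0^1\nu\big(S(x,9\lambda)\big)\dd\lambda
\leq\delta+\frac2m\sum_{k=1}^m\|A_{i_k}x\|^2+2\delta+3\delta .
\]
This is \eqref{eq:sampling}, because $9\cdot6\delta=108\,\delta\|x\|_1^2$.
\end{proof}

\subsection{Proof of the main result}
To apply Proposition~\ref{prop:sampling} to the operators $M_iU$, we need a lower bound for the left side of \eqref{eq:sampling} and a value for $B$. The next two propositions supply them.

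\begin{proposition}\label{prop:balancing}
There is an admissible $\mu>0$ such that, if $\diam E_i\leq\mu2^{-j_0}$ for all $i$, then, with $a\coloneqq2|\Sigma|^{1/2}/c$,
\begin{equation}\label{eq:lower}
\|v\|_{L^2}^2\leq a^2\sum_{i=1}^N\nu_i\|M_iUv\|_{L^2(0,T)}^2,\qquad v\in\cM_{\leq j_0}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\mu\leq\min\{1,\rho/2\}$ and $h\coloneqq\mu2^{-j_0}$. Let $\Pi f\coloneqq\sum_i\mathbf 1_{E_i}M_if$; this is an orthogonal projection in $L^2(\Sigma_T)$. We claim that every $v\in C^2_c(\bR^3)$ supported in $K$ satisfies
\begin{equation}\label{eq:oscillation}
\|Uv-\Pi Uv\|_{L^2(\Sigma_T)}^2\lesssim\sum_{1\leq|\alpha|\leq2}h^{2|\alpha|}\|\partial^\alpha v\|_{L^2}^2 .
\end{equation}
Both sides are continuous in the $H^2$ norm. After mollifying, we may therefore assume that $v$ is smooth and supported within distance $\rho/4$ of $K$. Let $u$ be the wave with initial datum $v$.

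The embedding $H^2(B_1)\subset L^\infty(B_1)$ and Poincar\'e's inequality, applied to a smooth function minus its mean and then rescaled, give
\[
\max_{|z|\leq h}|g(z)-g(0)|^2\lesssim\sum_{1\leq|\alpha|\leq2}h^{2|\alpha|}\fint_{B_h}|\partial^\alpha g(z)|^2\dd z,\qquad g\in C^\infty(\bR^3).
\]
For almost every $y\in\Sigma$, the number $\Pi Uv(y,t)$ is an average of $u(\cdot,t)$ over points within distance $h$ of $y$. Taking $g(z)=u(y+z,t)$, we get
\[
|(Uv-\Pi Uv)(y,t)|^2\lesssim\sum_{1\leq|\alpha|\leq2}h^{2|\alpha|}\fint_{B_h}|\partial^\alpha u(y+z,t)|^2\dd z .
\]
The wave equation commutes with spatial translations and derivatives, so
\[
\partial^\alpha u(y+z,t)=U\big[\partial^\alpha v(\cdot+z)\big](y,t),
\]
and $\partial^\alpha v(\cdot+z)\in C_c^\infty(\Omega_1)$ for $|z|\leq h$. Integrating over $(y,t)\in\Sigma_T$ and using the upper bound of Assumption~\ref{ass:stability} for each $z$ proves \eqref{eq:oscillation}.

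Now let $v\in\cM_{\leq j_0}$ and $1\leq|\alpha|\leq2$. By \eqref{eq:wavelets} and bounded overlap, the component $v_j$ of $v$ at scale $j$ satisfies $\|\partial^\alpha v_j\|_{L^2}\lesssim2^{|\alpha|j}\|v\|_{L^2}$. Summing over $j\leq j_0$ gives $\|\partial^\alpha v\|_{L^2}\lesssim2^{|\alpha|j_0}\|v\|_{L^2}$. Hence \eqref{eq:oscillation} yields $\|Uv-\Pi Uv\|_{L^2(\Sigma_T)}\lesssim\mu\|v\|_{L^2}$. If $\mu$ is small enough, the lower bound of Assumption~\ref{ass:stability} gives
\[
\frac{c^2}4\|v\|_{L^2}^2\leq\|\Pi Uv\|_{L^2(\Sigma_T)}^2=|\Sigma|\sum_{i=1}^N\nu_i\|M_iUv\|_{L^2(0,T)}^2 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:coherence}
There is an admissible $B$ such that
\begin{equation}\label{eq:coherence}
\|M_iU\phi_{j,n}\|_{L^2(0,T)}\leq B,\qquad 1\leq i\leq N,\quad(j,n)\in\Gamma .
\end{equation}
\end{proposition}

\begin{proof}
Let $v\coloneqq\phi_{j,n}$. By \eqref{eq:average}, it suffices to bound $\|Uv(y,\cdot)\|_{L^2(0,T)}$ uniformly in $y\in\Sigma$. Set
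\[
g(t)\coloneqq\frac1{4\pi}\int_{\bS^2}v(y+t\omega)\dd\omega,\qquad
\Theta\coloneqq\Big\{\frac{x-y}{|x-y|}:x\in\supp v\Big\}.
\]
The support of $v$ has diameter $\lesssim2^{-j}$ and distance at least $\rho$ from $y$. So $\Theta\subset\bS^2$ has diameter $\lesssim2^{-j}$ and area $|\Theta|\lesssim2^{-2j}$.

By \eqref{eq:kirchhoff}, $Uv(y,\cdot)=(tg)'$. We have $|(tg)'|^2=t^2|g'|^2+(t|g|^2)'$, and the last term has integral zero over $(0,\infty)$. The Cauchy--Schwarz inequality on $\Theta$, polar coordinates and \eqref{eq:wavelets} now give
\begin{align*}
\|Uv(y,\cdot)\|_{L^2(0,T)}^2\leq\int_0^\infty t^2|g'(t)|^2\dd t
&\leq|\Theta|\int_0^\infty\!\!\int_{\Theta}|\nabla v(y+t\omega)|^2\,t^2\dd\omega\dd t\\
&\leq|\Theta|\,\|\nabla v\|_{L^2}^2\lesssim2^{-2j}\,2^{2j}=1 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\mu$, $a$ and $B$ from the last two propositions. Testing \eqref{eq:lower} on one basis element shows that $aB\geq1$. Identify $\cM_{\leq j_0}$ with $\bC^d$ through $\Phi$, and apply Proposition~\ref{prop:sampling} with
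\[
A_i\coloneqq M_iU,\qquad\delta\coloneqq\frac1{(44aB)^2s}.
\]
Since $\log(4d)\lesssim j_0$ and $\log(2/\delta)\lesssim\log s$, condition \eqref{eq:m} with $C_0$ large implies \eqref{eq:m-delta}. Combine \eqref{eq:sampling} with \eqref{eq:lower} and take square roots, using $\sqrt{18}\leq5$ and $\sqrt{108}\leq11$. With probability exceeding $1-\gamma$, every $z\in\cM_{\leq j_0}$ then satisfies
\begin{equation}\label{eq:key}
\|z\|_{L^2}\leq5a\Big(\frac1m\sum_{k=1}^m\|M_{i_k}Uz\|_{L^2(0,T)}^2\Big)^{1/2}+\frac{\|\Phi z\|_1}{4\sqrt s}.
\end{equation}
This event does not involve the signal or the noise, and the rest of the proof is deterministic.

Let $v_0\coloneqq P_{\leq j_0}u_0$ and $C_3\coloneqq C$. The function $u_0-v_0$ is supported in $K$, so \eqref{eq:average} and Assumption~\ref{ass:stability} give
\begin{equation}\label{eq:truncation}
\|M_iU(u_0-v_0)\|_{L^2(0,T)}\leq C_3\kappa r,\qquad1\leq i\leq N .
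\end{equation}
Thus $v_0$ is feasible for \eqref{eq:min}. So is $\widehat u$, and hence, for $z\coloneqq\widehat u-v_0$, the first term on the right of \eqref{eq:key} is at most $10a\eta$.

For the second term, write $x\coloneqq\Phi v_0$ and $\zeta\coloneqq\Phi z$. Choose a set $S$ of at most $s$ indices with $\|x_{S^c}\|_1=\sigma_s(v_0)_1$. By the minimality of $\widehat u$,
\[
\|x_S\|_1+\|x_{S^c}\|_1\geq\|x+\zeta\|_1\geq\|x_S\|_1-\|\zeta_S\|_1+\|\zeta_{S^c}\|_1-\|x_{S^c}\|_1 .
\]
Therefore
\[
\|\zeta\|_1\leq2\|\zeta_S\|_1+2\sigma_s(v_0)_1\leq2\sqrt s\,\|z\|_{L^2}+2\sigma_s(v_0)_1 .
\]
Inserting both bounds in \eqref{eq:key} and absorbing $\frac12\|z\|_{L^2}$, we find
\[
\|z\|_{L^2}\leq20a\eta+\frac{\sigma_s(v_0)_1}{\sqrt s}.
\]
Since $\|u_0-\widehat u\|_{L^2}\leq r+\|z\|_{L^2}$ and $\kappa\geq1$, this proves \eqref{eq:recovery}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:patterns}}
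The preceding proof uses the operators $M_i$ only through \eqref{eq:lower}, \eqref{eq:coherence} and \eqref{eq:truncation}. Since $Q$ is unitary, \eqref{eq:average} gives
\[
\sum_{i=1}^N\|M_i^Qf\|_{L^2(0,T)}^2=\sum_{i=1}^N\|M_if\|_{L^2(0,T)}^2\leq\frac{C_uN}{|\Sigma|}\|f\|_{L^2(\Sigma_T)}^2 .
\]
As $|E_i|/|\Sigma|\leq C_u/N$, the equality shows that \eqref{eq:lower} holds for $M_i^Q$ and the uniform distribution, with $a\sqrt{C_u}$ in place of $a$. The inequality gives \eqref{eq:truncation} for $M_i^Q$, with $\sqrt N$ in place of $\kappa$ and $C_3=C(C_u/|\Sigma|)^{1/2}$. Finally, \eqref{eq:coherence} is needed only for $j\leq j_0$, where it holds with $B=B_Q$ by hypothesis. Now $1/\delta$ is a constant multiple of $B_Q^2s$, and the same proof applies. \qed

\end{document}
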